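# The Optimal Trade-off Between Attack Loss and Adversary's Gain in Poisoned Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A defense against data poisoning should keep the model accurate and leave the adversary with nothing. We determine how far these objectives are compatible. There are $m$ workers with $n$ samples each, and a fraction $\alpha$ of the datasets is poisoned. We measure the adversary's gain by the total variation distance between the laws of the trained model with and without the attack, which covers every Trojan or free-ride goal at once. For the hardest class of $2^d$ hypotheses and $m\to\infty$, the least gain compatible with attack loss $\varepsilon\gtrsim\alpha/\sqrt n$ is
$$\Theta\Big(\min\Big\{1,\ \frac{\alpha}{\varepsilon}\Big(\sqrt{\frac dn}+\frac dn\Big)\Big\}\Big).$$
In particular, every defense with order-optimal attack loss concedes a constant gain. Up to logarithms, the trade-off is attained once $\alpha m\ge\min\{n,d\}$, and it extends to the Dirichlet non-IID setting. For every class of VC-dimension $d$, we also determine, up to a logarithm, the minimax excess error on a test point known to the adversary.

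## 1 Introduction

In federated learning, a server trains one model from datasets held by many workers. In a data poisoning attack, the workers follow the protocol, but an adversary has rewritten some of their datasets.

Yu & Fang set two objectives for a defense. The first is a small *attack loss*, the excess error under attack. Its optimal order is $\alpha/\sqrt n$ when there are many workers. The second is a small *gain* for the adversary, who may plant a Trojan without reducing accuracy. As a proxy for the gain, they introduce the effective poison rate (EPR). Roughly, an EPR of $c$ means that the mechanism behaves as if trained on data within $\mathcal H$-divergence $c$ of the clean data. Their bounds on EPR and attack loss coincide, which suggests that the second objective comes for free.

However, a small change in the data can decide the prediction at a trigger. We therefore ask about the gain itself: **how much accuracy must be given up so that the poisoned workers cannot steer the model at all?** Write
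$$\kappa(n)=\alpha\big(\sqrt{d/n}+d/n\big).$$
The answer is that the product of attack loss and gain has optimal order $\kappa(n)$, whenever the gain is below a constant.

**(a) We prove that the two objectives conflict.** If the class shatters $d$ points, a mechanism with excess error $\varepsilon$ concedes gain $\Omega(\min\{1,\kappa(n)/\varepsilon\})$. The dimension disappears from the optimal attack loss as $m\to\infty$, but it remains in this trade-off.

**(b) We give mechanisms that match the lower bound.** For $|\mathcal H|\le2^d$, the match is up to constants as $m\to\infty$. It is up to a factor $\ln(1/\alpha)$ once $\alpha m\ge\min\{n,d\}$. Combining an optimal cleaning step with the exponential mechanism gives the product $\alpha d/\sqrt n$, as does the analysis of user-level privacy by Ghazi et al. (2023). Our bound is smaller by a factor of order $\sqrt{\min\{n,d\}}$. The main tool is an inequality for the law of a subsampled learner when an adversary chooses which workers to delete (Lemma 1).

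**(c) We determine the minimax loss on a targeted test point.** For every class of VC-dimension $d$, it is $\tilde\Theta(\min\{1,\sqrt{\kappa(n)}\})$. The case $n=1$ is the rate $\tilde\Theta(\sqrt{\alpha d})$ of Chornomaz et al. (2025). For $n\ge d$, the rate is $\sqrt\alpha\,(d/n)^{1/4}$.

These results are information-theoretic. The server may inspect the samples, and our mechanisms are not computationally efficient.

## 2 Problem Formulation and Goals

**Participants and data.** Worker $i\in[m]$ holds a dataset $\mathcal W_i$ of $n$ samples from $\mathcal Z=\mathcal X\times\{-1,1\}$. The clean collection is $S=(\mathcal W_1,\dots,\mathcal W_m)$, and its datasets are independent.

**Normal worker dataset.** In the IID setting, $\mathcal W_i\sim D^{\otimes n}$. In the non-IID setting, worker $i$ draws $\mathbf q\sim Dir(\gamma\mathbf p)$ and then $n$ independent samples from $\sum_jq_jD_j$. The ground truth is $D=\sum_jp_jD_j$. The concentration $\gamma$ is known, while $\mathbf p$ and the components $D_j$ are not. Below, $\sup_D$ ranges over all unknowns.

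**Attack model.** Let $s=\alpha m$ be a positive integer, with $\alpha\le1/4$. We write $S'\sim S$ if the two collections differ in at most $s$ datasets. The adversary sees $S$ and chooses $S'\sim S$. It does not see the mechanism's random bits.

**Learning model.** A mechanism $\mathcal M$ maps a collection to a distribution over classifiers, not necessarily in $\mathcal H$. Let $\mathrm{err}_D(h)=\mathbb P_D[h(x)\ne y]$ and $R_D(h)=\mathrm{err}_D(h)-\inf_{\mathcal H}\mathrm{err}_D$.

We write $Dg=\mathbb E_Dg$ and $\lambda=\ln(1/\alpha)$, and we take $d\ge1$. The letters $c,C$ denote positive absolute constants. The usual measurability conventions apply.

### 2.1 Attack loss

The attack loss is
$$R(\mathcal M)=\sup_D\mathbb E_S\sup_{S'\sim S}\mathbb E_{h\sim\mathcal M(S')}R_D(h).$$
The clean loss $R_0(\mathcal M)\le R(\mathcal M)$ is the same quantity with $S'=S$.

### 2.2 Adversary's gain

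**Definition 2.1** (Gain).
$$G(\mathcal M)=\sup_D\mathbb E_S\sup_{S'\sim S}d_{TV}\big(\mathcal M(S'),\mathcal M(S)\big).$$

Equivalently, $G$ is the largest increase that poisoning can produce in the expectation of a $[0,1]$-valued utility of the trained model. The utility may be chosen after seeing $S$. Backdoor success and accuracy on the adversary's own task are examples.

**Definition 2.2** (Targeted loss). For an independent test point $(x,y)\sim D$, let
$$T(\mathcal M)=\sup_D\Big\{\mathbb E_{S,(x,y)}\sup_{S'\sim S}\mathbb P_{h\sim\mathcal M(S')}[h(x)\ne y]-\inf_{\mathcal H}\mathrm{err}_D\Big\}.$$

This is the worker-level version of instance-targeted poisoning (Hanneke et al., 2022). It satisfies $R_0\le T\le R_0+G$.

## 3 Lower Bound of the Adversary's Gain

### 3.1 Lower bound in IID setting

**Theorem 3.1** (Lower bound in IID setting). *Suppose that $\mathcal H$ shatters $d$ points and $\alpha m\ge6\ln(48n/\alpha)$. For every mechanism $\mathcal M$:*

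- *If $R_0(\mathcal M)\le\varepsilon$ with $0<\varepsilon\le1/16$, then $G(\mathcal M)\ge c\min\{1,\kappa(n)/\varepsilon\}$.*
- *$T(\mathcal M)\ge c\min\{1,\sqrt{\kappa(n)}\}$.*

A worker has about $n/d$ samples at each of $d$ equally likely inputs. The adversary can therefore imitate a change of order $\kappa(n)$ in the label bias at one input. An accurate mechanism must reverse its prediction while that bias crosses an interval of length $O(\varepsilon)$. Some step of this crossing must move the prediction by $\Omega(\kappa(n)/\varepsilon)$. These attacks never look at the normal workers' data.

### 3.2 Lower bound in non-IID setting

Define the effective sample size $n_\gamma=\sum_{i=0}^{n-1}\gamma/(\gamma+i)$. It satisfies
$$\tfrac12\min\{n,1+\gamma\}\le n_\gamma\le\min\{n,\,1+\gamma+\gamma\ln n\}.\tag{1}$$

**Theorem 3.2** (Lower bound in non-IID setting). *Under the hypotheses of Theorem 3.1, both conclusions hold in the non-IID setting with $\kappa(n_\gamma)$ in place of $\kappa(n)$.*

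Both theorems are proved in Appendix B.1.

## 4 Algorithm

**Algorithm overview.** Let $|\mathcal H|\le2^d$. Like the algorithm of Yu & Fang, ours first decides whom to trust and then trains. Their first phase compares datasets through a discriminator. Ours compares the *laws of the models* that different sets of workers would produce.

The parameters are an accuracy $\varepsilon$, a gain scale $\tau$, and the expected dataset size $\bar n$. In the IID setting, $\bar n=n$. A *training set* is a set $A\subseteq[m]$ of $m-2s$ workers. Put
$$N=d/\varepsilon^2,\qquad \rho=\frac{N}{(m-2s)\bar n}.$$

**Target model training phase.** Given $A$, keep each of its samples independently with probability $\rho$. Let $Y(h)$ count the kept samples that $h$ misclassifies. Draw $h\in\mathcal H$ with probability proportional to $e^{-\varepsilon Y(h)}$. This last step is the exponential mechanism (McSherry & Talwar, 2007). Let $\mu_A$ be the law of $h$ over both random steps.

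The two steps serve different purposes. Subsampling hides small shifts spread over many inputs, and it accounts for the term $\sqrt{d/n}$. The exponential mechanism limits the effect of rare, influential samples, and it accounts for the term $d/n$.

**Worker selection phase.** Let $\hat e_A(h)$ be the number of errors of $h$ on all samples of $A$, divided by $(m-2s)\bar n$.

**Definition 4.1** (Spread). The spread of $V\subseteq[m]$ is the maximum, over training sets $A,A'\subseteq V$, of
$$d_{TV}(\mu_A,\mu_{A'})/\tau+\|\hat e_A-\hat e_{A'}\|_\infty/\varepsilon .$$

---

**Algorithm 1:** Gain-Limited Federated Learning

1. Choose $\hat V\subseteq[m]$ of size $m-s$ with the smallest spread.
2. Choose any training set $\hat A\subseteq\hat V$.
3. **Return** $h\sim\mu_{\hat A}$.

---

## 5 Analysis

Define
$$\varepsilon_0(n)=\alpha\sqrt{\frac\lambda n}+\sqrt{\frac d{mn}},\qquad \Gamma(n)=\alpha\sqrt{\frac{\lambda d}n}+\frac{\alpha\lambda d}n+d\sqrt{\frac\alpha{mn}}.$$

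**Theorem 5.1** (Main result in IID setting). *Let $|\mathcal H|\le2^d$. For every $m$ and every $\varepsilon\ge\varepsilon_0(n)$, some mechanism with outputs in $\mathcal H$ satisfies*
$$R\le C\varepsilon,\qquad G\le C\,\Gamma(n)/\varepsilon.$$
*If $\alpha m\ge\min\{n,d\}$, then $\Gamma(n)\le2\lambda\kappa(n)$.*

The mechanism is Algorithm 1, or a fixed hypothesis when $\varepsilon$ exceeds a constant. With enough workers, a different first phase removes the logarithm.

**Theorem 5.2** (Exact order for many workers). *In the IID setting, let $|\mathcal H|\le2^d$ and $\alpha/\sqrt n\le\varepsilon\le1/2$. For all sufficiently large $m$, some mechanism satisfies $R\le C\varepsilon$ and $G\le C\kappa(n)/\varepsilon$.*

Take $\mathcal H$ to be all labelings of $d$ points. For $C\alpha/\sqrt n\le\varepsilon\le1/16$ and large $m$, Theorems 3.1 and 5.2 give
$$\inf\{G(\mathcal M):R(\mathcal M)\le\varepsilon\}=\Theta\big(\min\{1,\kappa(n)/\varepsilon\}\big).$$
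No class of the same size is harder, up to constants.

For the targeted loss, the class need not be finite.

**Theorem 5.3** (Targeted loss). *In the IID setting, let $\mathcal H$ have VC-dimension $d$. For every $m$, some mechanism satisfies $T\le C\ln(2dn/\alpha)\sqrt{\kappa(n)}$.*

The non-IID upper bound is in Appendix A. All proofs are in Appendix B.

## 6 Comparing with Baselines

The table shows what the standard analyses of existing methods give in our IID model. It assumes large $m$ and omits logarithms and truncation at $1$.

| Method | Gain at clean loss $\varepsilon$ | Targeted loss |
|---|---|---|
| Pool all samples (Chornomaz et al., 2025) | $\alpha d/\varepsilon$ | $\sqrt{\alpha d}$ |
| Train on one random group of workers | $\alpha+\alpha d/(n\varepsilon^2)$ | $\alpha+(\alpha d/n)^{1/3}$ |
| Clean optimally, then apply the exponential mechanism | $\alpha d/(\varepsilon\sqrt n)$ | $(\alpha d/\sqrt n)^{1/2}$ |
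| This paper (optimal) | $\kappa(n)/\varepsilon$ | $\sqrt{\kappa(n)}$ |

The second row uses $\lceil d/(n\varepsilon^2)\rceil$ workers and charges for the event that one of them is poisoned. The third multiplies the residual error $\alpha/\sqrt n$ by the inverse temperature $d/\varepsilon$. At $n=d$, the four targeted losses have orders $\sqrt{\alpha d}$, $\alpha^{1/3}$, $\sqrt\alpha\,d^{1/4}$ and $\sqrt\alpha$.

## 7 Related Work

**Untrusted batches:** Qiao & Valiant (2018) identified the rate $\alpha/\sqrt n$ for discrete distributions. Jain & Orlitsky (2020) attained it up to logarithms for VC classes. Yu & Fang added Dirichlet heterogeneity and the objective of limiting the adversary's gain. These works bound errors or distances between data distributions, whereas we bound the change in the model's law.

**Targeted poisoning:** Hanneke et al. (2022) and Chornomaz et al. (2025) treat the realizable and agnostic problems with $n=1$. Our lower bound combines the latter paper's averaging over independent label biases with a batch indistinguishability argument of the kind used by Qiao & Valiant.

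**Privacy and stability:** The closest upper bound is that of Ghazi et al. (2023). They show that deleting $s$ users typically costs about $s\sqrt n$ times the item-level privacy parameter. Here this gives the third row of the table. Their algorithm also searches for a subset that is stable under deletions, an idea related to resilience (Steinhardt et al., 2018). Our selection phase follows this pattern. Dagan & Feldman (2020) supply the base learner for Theorem 5.3. Saxena et al. (2026) and Rose & Oprea (2026) derive backdoor certificates from privacy and divergence bounds.

**Subsampling:** The leave-one-out variance bound in Lemma 1 is the bagging stability argument of Soloff et al. (2024). Controlling a selection through relative entropy follows Russo & Zou (2016). Our addition is to combine these into a total variation bound for adversarial deletion of many workers, without a union bound over the adversary's possible goals.

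## 8 Conclusion

Attack loss and adversary's gain cannot be minimized together. Their optimal product has order $\alpha(\sqrt{d/n}+d/n)$. Up to logarithms, Dirichlet heterogeneity replaces $n$ by $n_\gamma$.

Three questions remain open. We do not know the optimal gain when $\alpha m<\min\{n,d\}$. For an individual class, our bounds on the gain leave a gap between its VC-dimension and $\log_2|\mathcal H|$. We also do not know whether the trade-off can be attained efficiently.

## A Analysis in Non-IID Setting

**Theorem A.1** (Main result in non-IID setting). *Let $|\mathcal H|\le2^d$, $\alpha\le1/8$ and $\varepsilon\ge\varepsilon_0(n_\gamma)$. In the non-IID setting, some mechanism satisfies*
$$R\le C\ln^3(2n/\alpha)\,\varepsilon,\qquad G\le C\ln^3(2n/\alpha)\,\Gamma(n_\gamma)/\varepsilon.$$

When $\alpha m\ge\min\{n_\gamma,d\}$, this matches Theorem 3.2 up to logarithms. The mechanism cuts each dataset at a random length and runs Algorithm 1. The cut turns a Dirichlet dataset into a union of small independent pieces, which the server never needs to identify.

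## B Proofs

### B.1 Proof of Theorems 3.1 and 3.2

We treat both settings together, taking $n_\gamma=n$ in the IID setting. Write $\kappa=\kappa(n_\gamma)$.

**Indistinguishable neighbors.** Let $x_1,\dots,x_d$ be shattered. For $b\in[-\frac12,\frac12]^d$, let $D_b$ choose $x_j$ uniformly, with $\mathbb E[y\mid x_j]=b_j$. In the non-IID setting, use the $2d$ point masses as components and $\mathbf p=D_b$. Let $P_b$ be the law of one dataset.

Suppose that $b,b'$ differ in one coordinate, by $\eta\le\kappa/4$. Then $d_{TV}(D_b,D_{b'})=\eta/(2d)$ and $\chi^2(D_{b'}\|D_b)\le4\eta^2/(3d)$. Subadditivity and Pinsker's inequality give, for every integer $l$,
$$d_{TV}(D_b^{\otimes l},D_{b'}^{\otimes l})\le\eta\min\{l/d,\sqrt{l/d}\}.$$

In the Pólya urn description of a non-IID dataset, sample $i+1$ is a fresh draw from $D_b$ with probability $\gamma/(\gamma+i)$. Otherwise it copies a uniformly chosen earlier sample. The law of the copying pattern does not depend on $b$, and the expected number of fresh draws is $n_\gamma$. The bound above is concave in $l$, so in both settings
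$$d_{TV}(P_b,P_{b'})\le\eta\min\{n_\gamma/d,\sqrt{n_\gamma/d}\}\le\alpha/2.$$
The measure $(1-\alpha/2)\max\{P_b,P_{b'}\}$ thus has mass at most one. Completing it to a probability measure gives laws $Q,Q'$ with
$$(1-\tfrac\alpha2)P_b+\tfrac\alpha2Q=(1-\tfrac\alpha2)P_{b'}+\tfrac\alpha2Q'.\tag{2}$$

Let $p_j(S)=\mathbb P_{h\sim\mathcal M(S)}[h(x_j)=1]$, and define
$$f_j(b)=\mathbb E_b\,p_j(S),\qquad g_j(b)=\mathbb E_b\Big[\sup_{S'\sim S}p_j(S')-\inf_{S'\sim S}p_j(S')\Big].$$
Replace each dataset independently with probability $\alpha/2$, using $Q$ under $b$ and $Q'$ under $b'$. By (2), the results have the same law. By Chernoff's bound, the budget is exceeded with probability at most $\zeta=e^{-\alpha m/6}$. Hence
$$|f_j(b)-f_j(b')|\le g_j(b)+g_j(b')+2\zeta.\tag{3}$$

**Crossing the interval.** Let $k=\lceil32\varepsilon/\kappa\rceil$. Draw the $b_j$ independently and uniformly from the grid $\{8\varepsilon l/k:|l|\le k\}$, whose spacing is at most $\kappa/4$. Put $\bar f(t)=\frac1d\sum_j\mathbb E[f_j(b)\mid b_j=t]$, and define $\bar g$ in the same way.

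A uniform grid point $t$ is symmetric and has $\mathbb E|t|\ge4\varepsilon$. Predicting the wrong sign at $x_j$ costs $|b_j|/d$. Averaging the clean loss over $b$ therefore gives
$$\varepsilon\ge\tfrac12\mathbb E\big[|t|\,(1-\bar f(|t|)+\bar f(-|t|))\big]\ge2\varepsilon\,(1-\max\bar f+\min\bar f).$$
So $\max\bar f-\min\bar f\ge1/2$. Average (3) over $j$ and the other coordinates, and sum along the grid:
$$\tfrac12\le2(2k+1)\,\mathbb E\bar g(t)+4k\zeta.$$
Since $\kappa\ge\alpha/\sqrt n$, we have $k\le3\sqrt n/\alpha$ and $4k\zeta\le1/4$. Thus some $b$ satisfies
$$\frac1d\sum_jg_j(b)\ge\frac1{24k}\ge\frac1{800}\min\{1,\kappa/\varepsilon\}.\tag{4}$$
The first claim follows from $g_j(b)\le2G$.

Under $D_b$, each label has conditional probability at least $1/4$, and the clean excess error is nonnegative. Hence $T\ge\frac1{4d}\sum_jg_j(b)$. If $T>1/16$, the second claim is immediate. Otherwise, since $R_0\le T$, inequality (4) applies to every positive $\varepsilon\in[T,1/16]$. It shows that $T>0$, and taking $\varepsilon=T$ gives $T\ge c\min\{1,\sqrt\kappa\}$. $\square$

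### B.2 Proof of Theorem 5.1

We state four lemmas and deduce the theorem. The lemmas are proved in Appendices B.3–B.5. The first bounds the effect of the worst deletion in a given family.

**Lemma 1** (Adversarial deletion). *Let $\xi_1,\dots,\xi_M$ be IID, and let $\phi$ be a symmetric function of $K\le M/4$ arguments. For $I\subseteq[M]$, let $U(I)$ be the average of $\phi((\xi_j)_{j\in J})$ over the $K$-subsets $J$ of $I$. Let $\mathcal B$ be a fixed family of at most $e^t$ subsets of $[M]$, each of size $r$, where $1\le r\le M/2$ and $t>0$. Let $\Delta$ be the diameter of $\{U([M]\setminus B):B\in\mathcal B\}$, and let $0<\beta\le1$.*

*(i) Suppose that $\phi$ takes values in $[0,1]$ and changes by at most $\beta$ when one argument is replaced. Then*
$$\mathbb E\Delta\le C\big(\sqrt{Krt}+\beta Kt\big)/M.$$

*(ii) Suppose that $\phi$ takes values in the distributions on a finite set, and replacing one argument changes each probability by a factor of at most $e^\beta$. Then, in total variation,*
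$$\mathbb E\Delta\le C\big(\sqrt{Krt}+\beta Kt+\beta K\sqrt r\big)/M.$$

The second lemma turns stability under deletion into stability under poisoning.

**Lemma 2** (Selection). *For each training set $A$, let $F_S(A)$ be a point of a metric space that depends only on the datasets in $A$. Let $\Delta(S)$ be the diameter of these points. Run lines 1–2 of Algorithm 1 on $S'\sim S$, with the spread of $V$ defined as the diameter of $\{F_{S'}(A):A\subseteq V\}$. Then $F_{S'}(\hat A)$ is within $2\Delta(S)$ of $F_S(A_0)$, for every training set $A_0$.*

The third is the standard accuracy bound for the training phase.

**Lemma 3** (Training). *Let $|\mathcal H|\le2^d$, $\varepsilon\le1$ and $N\ge d/\varepsilon^2$. Suppose that each $Y(h)$ is binomial with mean $N\hat e(h)$. Drawing $h$ with probability proportional to $e^{-\varepsilon Y(h)}$ gives $\mathbb ER_D(h)\le C\varepsilon+2\|\hat e-\mathrm{err}_D\|_\infty$.*

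The fourth combines them in a form that also serves the non-IID setting.

**Lemma 4** (Clumped data). *Let $S$ consist of $m\nu$ IID random multisets, called clumps, with $\nu$ clumps merged at each worker. Suppose that a clump has at most $L$ samples, and that $\mathbb E\sum_{z\in\mathrm{clump}}g(z)=a\,Dg$ for all bounded $g$, where $a\in[\frac12,1]$. Run Algorithm 1 with*
$$\bar n=a\nu,\qquad6L\varepsilon_0(\nu)\le\varepsilon\le\frac1{2L},\qquad\tau=L^2\Gamma(\nu)/\varepsilon.$$
*For any fixed training set $A_0$,*
$$\mathbb E\sup_{S'\sim S}d_{TV}(\mathcal M(S'),\mu_{A_0}(S))\le C\tau,\qquad\mathbb E\sup_{S'\sim S}\mathbb E_{h\sim\mathcal M(S')}R_D(h)\le C\varepsilon.$$
*The replaced datasets may be arbitrary finite multisets.*

To prove Theorem 5.1, regard each sample as a clump, so that $\nu=n$ and $L=a=1$. If $6\varepsilon\le1/2$, apply Lemma 4 with accuracy $6\varepsilon$. Both $\mathcal M(S')$ and $\mathcal M(S)$ are close to $\mu_{A_0}(S)$, so the triangle inequality bounds $G$. If $6\varepsilon>1/2$, return a fixed hypothesis.

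Finally, if $\alpha m\ge\min\{n,d\}$, the last term of $\Gamma(n)$ is at most $\alpha d/\sqrt{n\min\{n,d\}}\le\kappa(n)$. Since $\lambda\ge1$, this gives $\Gamma(n)\le2\lambda\kappa(n)$. $\square$

### B.3 Proof of Lemma 1

The case $K=0$ is trivial. Put $\sigma^2=4K/M^2$ and $\omega=4\beta K/M$.

**One uniform deletion.** Fix the values $\xi_j$ and a set $I$ of size $l\ge M/2$. For $u\in I$, let $\delta_u=U(I\setminus u)-U(I)$. By symmetry, the average of $\delta_u$ over $u$ is zero.

First let $\phi$ be $[0,1]$-valued, and let $J$ be a uniform $K$-subset of $I$. Then
$$\delta_u=-\frac{\mathrm{Cov}(\phi(\xi_J),\mathbf 1_{u\in J})}{1-K/l}.$$
The covariance matrix of the indicators has largest eigenvalue $\frac{K(l-K)}{l(l-1)}\le K/l$. Since $\mathrm{Var}\,\phi\le1/4$, Cauchy–Schwarz shows that the squared covariances sum to at most $K/(4l)$. As $K/l\le1/2$,
$$\frac1l\sum_{u\in I}\delta_u^2\le K/l^2\le\sigma^2.\tag{5}$$
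In case (ii), this applies to $\delta_u(E)$ for every event $E$.

Let $U_u$ be the average of $\phi$ over the $K$-subsets of $I$ that contain $u$. Then
$$U(I)=(1-K/l)\,U(I\setminus u)+(K/l)\,U_u.$$
A uniform subset containing $u$ can be obtained from a uniform subset avoiding $u$ by replacing a random element with $u$. In case (i), it follows that $|\delta_u|\le\beta K/l\le\omega$. In case (ii), it follows that
$$|\delta_u(h)|\le\frac Kl(e^\beta-1)\min\{U_u(h),U(I\setminus u)(h)\}\le\omega\,U(I)(h).\tag{6}$$

**One biased deletion.** We use $e^x\le1+x+x^2$ for $|x|\le1$. In case (i), a uniform $u$ therefore satisfies $\ln\mathbb Ee^{\pm\theta\delta_u}\le\theta^2\sigma^2$ for $0<\theta\le1/\omega$. By the variational formula for relative entropy, every law $Q$ on $I$ satisfies
$$|\mathbb E_{u\sim Q}\,\delta_u|\le\theta\sigma^2+\mathrm{KL}(Q\|\mathrm{Unif}(I))/\theta.\tag{7}$$
In case (ii), the same bound holds for every event. The signed measure $\mathbb E_Q\delta_u$ has total mass zero, so the right side of (7) bounds $\frac12\|\mathbb E_Q\delta_u\|_1$.

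**The entropy of the adversary's choice.** Permuting the $\xi_j$ by an independent uniform permutation $\pi$ preserves their law. We may therefore fix their values and study $U([M]\setminus\pi(B))$.

List each $B\in\mathcal B$ in increasing order. Then $\pi(B)$ is a uniform sequence of $r$ distinct indices. Let $B^*\in\mathcal B$ depend arbitrarily on $\pi$, and write $\pi(B^*)=(u_1,\dots,u_r)$. By a union bound, this sequence takes each value with at most $e^t$ times its uniform probability. Its relative entropy from the uniform law is thus at most $t$.

Let $I_i=[M]\setminus\{u_1,\dots,u_i\}$ and $\mu_i=U(I_i)$. Let $Q_i$ be the law of $u_i$ given $u_1,\dots,u_{i-1}$. The chain rule gives
$$\sum_{i=1}^r\mathbb E\,\mathrm{KL}(Q_i\|\mathrm{Unif}(I_{i-1}))\le t.$$
Define the drift $v_i=\mathbb E[\mu_i-\mu_{i-1}\mid u_1,\dots,u_{i-1}]$, and put $\Lambda=2\sigma\sqrt{rt}+\omega t$. Summing (7) with $\theta=\min\{1/\omega,\sqrt{t/(r\sigma^2)}\}$ yields
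$$\sum_i\mathbb E|v_i|\le\Lambda\ \text{ in case (i)},\qquad\sum_i\mathbb E\|v_i\|_1\le2\Lambda\ \text{ in case (ii)}.\tag{8}$$

**Case (i).** By (8), $|\mathbb E\mu_r-\mu_0|\le\Lambda$. Choose $B^*$ first to maximize and then to minimize $U([M]\setminus\pi(B))$. This gives $\mathbb E\Delta\le2\Lambda$.

**Case (ii).** Choose $B^*$ to maximize the distance to $\mu_0$, so that $\Delta\le\|\mu_r-\mu_0\|_1$. If $\omega\sqrt r>1/2$, the claim follows from $\Delta\le1$. Assume therefore that $\omega\sqrt r\le1/2$.

By (6), we can write $\mu_i(h)=\mu_{i-1}(h)(1+X_i(h))$ with $|X_i(h)|\le\omega$. Let $\bar X_i$ be the conditional mean of $X_i$ given the past, so that $v_i=\mu_{i-1}\bar X_i$. Remove the drift by defining, pointwise in $h$,
$$\tilde\mu_0=\mu_0,\qquad\tilde\mu_i=\tilde\mu_{i-1}(1+X_i-\bar X_i).$$
Each factor is nonnegative, with conditional mean one and conditional variance at most $\omega^2$. Hence
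$$\mathbb E(\tilde\mu_r(h)-\mu_0(h))^2\le\mu_0(h)^2\big((1+\omega^2)^r-1\big)\le2r\omega^2\mu_0(h)^2.$$
Taking square roots and summing over $h$ gives $\mathbb E\|\tilde\mu_r-\mu_0\|_1\le\omega\sqrt{2r}$.

The two processes satisfy
$$\tilde\mu_i-\mu_i=(\tilde\mu_{i-1}-\mu_{i-1})(1+X_i-\bar X_i)-v_i.$$
Because the factor is nonnegative with conditional mean one,
$$\mathbb E\|\tilde\mu_i-\mu_i\|_1\le\mathbb E\|\tilde\mu_{i-1}-\mu_{i-1}\|_1+\mathbb E\|v_i\|_1.$$
Together with (8), this gives $\mathbb E\Delta\le2\Lambda+\omega\sqrt{2r}$. $\square$

### B.4 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Some set $V^*$ of $m-s$ workers is unchanged. Its spread is at most $\Delta(S)$, so the same holds for $\hat V$. The intersection $\hat V\cap V^*$ contains a training set $A$. The point $F_{S'}(A)=F_S(A)$ is within $\Delta(S)$ of both $F_{S'}(\hat A)$ and $F_S(A_0)$. $\square$

*Proof of Lemma 3.* We may assume $\|\hat e-\mathrm{err}_D\|_\infty\le1$, so every mean is at most $2N$. Bernstein's maximal inequality gives
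$$\mathbb E\|Y/N-\hat e\|_\infty\le C\big(\sqrt{d/N}+d/N\big)\le C\varepsilon.$$
Given $Y$, the law of $h$ minimizes the mean of $\varepsilon Y(h)$ minus the entropy. Thus $\mathbb E_hY(h)\le\min Y+d/\varepsilon$. Now take expectations in
$$R_D(h)\le\frac{Y(h)-\min Y}N+2\|Y/N-\mathrm{err}_D\|_\infty.\qquad\square$$

### B.5 Proof of Lemma 4

Put $M=m\nu$, $r=2s\nu\le M/2$ and $t=3s\lambda$. A training set omits $r$ clumps, and there are $\binom m{2s}\le e^t$ training sets. The lower bound on $\varepsilon$ gives $M\ge36L^2N$. In particular, $\rho\le4N/M<1$.

**Model laws.** Pad every clump to $L$ slots with empty slots, and keep each slot with probability $\rho$. Call a clump *active* if at least one of its slots is kept. Activity is independent of the contents.

The number $K$ of active clumps has the same binomial law for every training set, and $\mathbb EK\le LN/a\le2LN\le M/8$. Given $K$, the active clumps form a uniform $K$-subset. Their kept slots are independent across clumps, each conditioned to be a nonempty set.

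Hence $\mu_A$ is a mixture over $K$ of averages of the form in Lemma 1, with weights that do not depend on $A$. Replacing a clump changes each $Y(h)$ by at most $L$. So Lemma 1(ii) applies with $\beta=2\varepsilon L\le1$ whenever $K\le M/4$. Chebyshev's inequality gives $\mathbb P[K>M/4]\le8/M\le8\alpha/\nu$. By convexity of total variation and Jensen's inequality,
$$\mathbb E\max_{A,A'}d_{TV}(\mu_A,\mu_{A'})\le C\,\frac{\sqrt{LNrt}+\varepsilon L^2N(t+\sqrt r)}M+\frac{8\alpha}\nu\le C\tau.\tag{9}$$

**Empirical errors.** The number of errors of $h$ on a clump lies in $[0,L]$ and has mean $a\,\mathrm{err}_D(h)$. Write the centered sum over $A$ as the sum over all clumps minus the sum over the omitted ones. Hoeffding's maximal inequality gives
$$\mathbb E\max_A\|\hat e_A-\mathrm{err}_D\|_\infty\le CL\,\frac{\sqrt{Md}+\sqrt{r(d+t)}}M\le CL\varepsilon_0(\nu)\le C\varepsilon.\tag{10}$$

**Selection.** Apply Lemma 2 to $F(A)=(\mu_A,\hat e_A)$ with the metric of Definition 4.1. By (9) and (10), $\mathbb E\Delta(S)\le C$. For every $S'\sim S$,
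$$d_{TV}(\mu_{\hat A}(S'),\mu_{A_0}(S))\le2\tau\Delta(S),\qquad\|\hat e_{\hat A}(S')-\hat e_{A_0}(S)\|_\infty\le2\varepsilon\Delta(S).$$
The first inequality proves the first claim. Given any $S'$, the count $Y(h)$ is binomial with mean $N\hat e_{\hat A}(h)$. The second claim therefore follows from the second inequality, (10) and Lemma 3. $\square$

### B.6 Proof of Theorem 5.2

We need a variance-sensitive form of the tensorization inequality of Qiao & Valiant.

**Lemma 5.** *If $d_{TV}(D^{\otimes n},D'^{\otimes n})\le\eta\le1/8$, then every bounded $g$ satisfies*
$$|Dg-D'g|\le8\eta\sqrt{(Dg^2+D'g^2)/n}+4\eta\|g\|_\infty/n.$$

*Proof.* Assume $g\ne0$, and let $u=g/\big(2\sqrt{n(Dg^2+D'g^2)}+\|g\|_\infty\big)$. For $v\in[0,1]$, put $z=De^{iv\arcsin u}$ and $z'=D'e^{iv\arcsin u}$. Since $\cos(v\arcsin u)\ge1-u^2$, both have real part at least $1-1/(4n)$. In particular, $|z|^n\ge3/4$.

The hypothesis gives $|z^n-z'^n|\le2\eta$. Using principal logarithms, $w=n(\log z'-\log z)$ thus satisfies $|e^w-1|\le8\eta/3\le1/3$. The function $w$ is continuous in $v$ and vanishes at $v=0$. So it is the principal logarithm of $e^w$, and $|w|\le4\eta$.

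The exponential is $1$-Lipschitz on the closed left half-plane, so $|z-z'|\le4\eta/n$. Taking imaginary parts at $v=1$ gives $|Du-D'u|\le4\eta/n$. $\square$

If $\alpha>1/24$, then $\lambda$ is bounded and the theorem follows from Theorem 5.1. Assume $\alpha\le1/24$.

Identify each sample with its vector of losses in $\{0,1\}^{\mathcal H}$, so that $\mathcal Z$ is finite. Choose $\hat D$ to minimize the total variation distance between $\hat D^{\otimes n}$ and the empirical law of the received datasets. Draw $N=\lceil d/\varepsilon^2\rceil$ samples from $\hat D$ and apply the exponential mechanism $\phi$, with weights $e^{-\varepsilon Y(h)}$. Call the output law $\Phi(\hat D)$.

For large $m$, uniformly in $D$, the clean empirical law is within $\alpha/2$ of $D^{\otimes n}$ except with probability $\alpha/\sqrt n$. This probability is at most $\min\{\varepsilon,\kappa(n)/\varepsilon\}$. Outside the exceptional event, every $S'\sim S$ gives $d_{TV}(\hat D^{\otimes n},D^{\otimes n})\le3\alpha$. Lemma 5 then gives $\|\mathrm{err}_{\hat D}-\mathrm{err}_D\|_\infty\le C\alpha/\sqrt n$, and Lemma 3 gives $R\le C\varepsilon$.

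For the gain, fix $E\subseteq\mathcal H$ and let $D_v=(1-v)D+v\hat D$. For IID $Z_j\sim D_v$, put
$$g_v(z)=\mathbb E\,\phi(z,Z_2,\dots,Z_N)(E)-\Phi(D_v)(E).$$
Then $\frac{d}{dv}\Phi(D_v)(E)=N(\hat Dg_v-Dg_v)$.

Replacing one sample moves $\phi$ by at most $2\varepsilon$ in total variation, so $\|g_v\|_\infty\le2\varepsilon$. The variables $g_v(Z_j)$ are projections of $\phi(Z_1,\dots,Z_N)(E)$ onto mutually orthogonal spaces of mean-zero functions. Hence $D_vg_v^2\le1/(4N)$, and so
$$Dg_v^2+\hat Dg_v^2\le\frac1{4Nv(1-v)}.$$
Apply Lemma 5 and integrate over $v\in(0,1)$:
$$d_{TV}(\Phi(\hat D),\Phi(D))\le C\alpha\big(\sqrt{N/n}+\varepsilon N/n\big)\le C\kappa(n)/\varepsilon.$$
This also holds for $S'=S$, so the triangle inequality bounds $G$. $\square$

### B.7 Proof of Theorem 5.3

We use the uniformly stable learner of Dagan & Feldman (2020), with accuracy, failure probability and stability all equal to $\varepsilon\le1/2$. For a class of VC-dimension $d$, their theorem gives a randomized learner on $K\le Cd\ln(d/\varepsilon)/\varepsilon^2$ samples with two properties:

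- Its expected excess error on IID samples is at most $2\varepsilon$.
- For every $x$, its probability $\phi_x$ of predicting $1$ changes by at most $\varepsilon$ when one sample is replaced.

Randomly permuting its input makes it symmetric.

Let $\ell=\ln(2dn/\alpha)$ and $\varepsilon=C_1\ell\sqrt{\kappa(n)}$, with $C_1$ a large constant. If $\varepsilon>1/2$, there is nothing to prove. Otherwise, $\kappa(n)\ge\alpha d/n$ and $m\ge1/\alpha$ give $K\le Cd\ell/\varepsilon^2\le mn/4$.

Let $F^x(A)$ be the average of $\phi_x$ over all $K$-subsets of the samples in $A$. For each $x$, select $\hat A_x$ as in Lemma 2, and predict $1$ with probability $F^x(\hat A_x)$. A single uniform random threshold turns these probabilities into a random classifier.

Apply Lemma 1(i) with $M=mn$, $r=2sn$, $t=3s\lambda$ and $\beta=\varepsilon$. For every $x$, the diameter $\Delta_x(S)$ of the clean values satisfies
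$$\mathbb E\Delta_x(S)\le C\big(\alpha\sqrt{K\lambda/n}+\varepsilon K\alpha\lambda/n\big)\le C\ell^2\kappa(n)/\varepsilon\le C\varepsilon.$$
Fix a training set $A_0$. By Lemma 2, every attack leaves the prediction probability within $2\Delta_x(S)$ of $F_S^x(A_0)$. The latter predictor averages the base learner over IID samples, so its expected excess error is at most $2\varepsilon$. The test point is independent of $S$, and therefore $T\le C\varepsilon$. $\square$

### B.8 Proof of Theorem A.1

Let $L=\lceil10\ln(2n/\alpha)\rceil$, $\nu=\lfloor\min\{\gamma,n/L\}\rfloor$ and $\nu'=\max\{\nu,1\}$. By (1), $n_\gamma\le2L\nu'$. Hence
$$\varepsilon_0(\nu')\le\sqrt{2L}\,\varepsilon_0(n_\gamma),\qquad\Gamma(\nu')\le2L\,\Gamma(n_\gamma).\tag{11}$$
If $\nu=0$, keep one sample per worker. These samples are IID from $D$, so Theorem 5.1 at accuracy $\sqrt{2L}\,\varepsilon$ proves the claim. Assume $\nu\ge1$, and put $\theta=\nu/\gamma\le1$.

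**Random cut.** For each worker, independently of the data, draw $W\sim\mathrm{Gamma}(\gamma,1)$ and then $J\sim\mathrm{Poisson}(\theta W)$. Keep the first $\min\{J,n\}$ samples.

For the analysis, extend the clean dataset to an infinite sequence that is IID given $\mathbf q$. Its first $J$ samples form a Poisson process with random intensity $\theta\sum_jWq_jD_j$. By the gamma representation of the Dirichlet law, the $Wq_j$ are independent $\mathrm{Gamma}(\gamma p_j,1)$ variables. Split each into $\nu$ IID gamma summands. On an enlarged probability space, the first $J$ samples are then a union of $\nu$ IID clumps.

The size $Z$ of a clump is Poisson with mean $\theta W'$, where $W'\sim\mathrm{Gamma}(1/\theta,1)$. Thus
$$\mathbb EZ=1,\qquad\mathbb EZ^2\le3,\qquad\mathbb E(3/2)^Z=(1-\theta/2)^{-1/\theta}\le2.$$
The normalized weights of a clump have mean $\mathbf p$ and are independent of $W'$. Given $Z$, each point of the clump therefore has marginal law $D$.

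**Truncation.** Let $S^\circ$ be obtained by emptying every clump with more than $L$ samples. It satisfies the assumptions of Lemma 4, with the known constant $a=\mathbb E[Z\mathbf 1_{Z\le L}]\ge1-3/L\ge1/2$.

Since $\nu L\le n$, a worker's kept data agree with $S^\circ$ unless it has an oversized clump. This has probability at most $2\nu(2/3)^L\le\alpha^2/n$. By Markov's inequality, at most $s$ workers disagree, except with probability $\alpha/n$. Outside this event, the kept data of every $S'\sim S$, including $S$ itself, differ from $S^\circ$ at no more than $2s$ workers.

**Conclusion.** Put $\varepsilon'=17L^{3/2}\varepsilon$. If $\varepsilon'>1/(2L)$, a fixed hypothesis satisfies the theorem. Otherwise, run Algorithm 1 on the kept data with poisoned fraction $2\alpha$, accuracy $\varepsilon'$, and the other parameters as in Lemma 4.

Doubling $\alpha$ at most doubles $\varepsilon_0$ and $\Gamma$, so Lemma 4 applies by (11). Use the same cuts for $S$ and $S'$, and average over the cuts by convexity of total variation. This gives
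$$R\le C\varepsilon'+\alpha/n,\qquad G\le CL^3\,\Gamma(n_\gamma)/\varepsilon'+\alpha/n.$$
Since $\alpha/n\le\min\{\varepsilon,\Gamma(n_\gamma)/\varepsilon\}$, the theorem follows. $\square$
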